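# Smoothed Polynomial-Time Value Iteration with Safety Thresholds for Non-Expanding Switched Linear Systems of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon control of a deterministic system with a continuous state of dimension $c$, finitely many actions, and $d$ safety rewards that must stay above user-chosen thresholds. In the worst case, the exact value function needs exponentially many plans in the horizon. We show that small perturbations remove this growth. Suppose that $c$ is fixed, that the rewards are Lipschitz, and that trajectories separate by at most a polynomial factor. Perturb the constant terms of the transitions and rewards independently for each time step and action. Then, for any given thresholds, with high probability only polynomially many plans are optimal anywhere in a bounded box of states. For switched linear systems, value iteration finds these plans, and the dominated actions, in polynomially many arithmetic operations. If $d$ is also fixed, one family of polynomial size is exactly optimal for all but a prescribed expected fraction of users. If side effects also persist over time, a family of polynomial expected size covers every threshold. Examples show that the restrictions on dimension and expansion, each kind of perturbation, and in general the exceptional thresholds cannot be dropped.

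## 1 Introduction

A treatment plan should relieve symptoms while keeping side effects within the patient's limits. Patients differ both in their limits and in their initial condition, so one would like to prepare a family of plans that contains an optimal one for each patient. Anonymous (n.d.), building on Lizotte et al. (2012), formalized this task with parameterized thresholds on instantaneous safety rewards. For continuous states with deterministic linear dynamics, their data structure ContDecRect has size exponential in the horizon $T$. They left the detection of dominated actions in this setting as future work.

The natural remedy is to discard, after each Bellman update, every plan that is optimal nowhere. In the worst case this does not help, since even one-dimensional instances encode subset sum. We ask whether such instances survive a small random perturbation, in the sense of smoothed analysis (Spielman & Teng, 2004).

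We prove that, for any given thresholds, they are unlikely to survive if the dimension is fixed and trajectories separate by at most a polynomial factor. No discounting, contraction, convexity or monotonicity is needed, and the bound on the number of plans holds for nonlinear dynamics too. The family is exactly optimal for the perturbed instance at *every* state of a bounded box. This is the main difficulty, because exponentially many plans can each be optimal on a tiny set of states.

The closest earlier work counts Pareto optima in binary optimization. Beier & Vöcking (2004) proved that the knapsack algorithm of Nemhauser & Ullmann (1969) takes expected polynomial time on perturbed inputs. Röglin & Teng (2009) treated any fixed number of objectives, and Moitra & O'Donnell (2012) and Brunsch & Röglin (2015) improved the bounds. In these results, all objectives but one are linear in the decision vector and have independently perturbed coefficients. Our problem has $Td$ constraints, all driven by the same perturbations through products of noncommuting matrices, and the initial state is a parameter. The direct analogue of their bounds is in fact false here (Proposition 1(a)). Where their results apply, they have better exponents than ours. We borrow two ideas from this work: counting in the cells of a fine grid, and identifying a solution before part of the randomness is revealed, as in the witness argument of Moitra & O'Donnell.

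Exact dynamic programming over piecewise affine value functions is classical (Smallwood & Sondik, 1973; Borrelli et al., 2005). Lincoln & Rantzer (2006) limit its growth by giving up exactness. Wu & He (2020) obtain polynomial bounds for special sets of matrices without state constraints, and Cordiano et al. (2026) give conditions for finitely many pieces at infinite horizon. The smoothed analyses of Christ & Yannakakis (2023) and Loff & Skomra (2026) concern explicitly given finite state spaces. We know of no earlier polynomial smoothed bound for constrained switched systems.

Our contributions are the following. The upper bounds assume fixed $c$, the regularity conditions of Section 3, and perturbations that are independent across time steps and actions.

- For a given threshold vector, a high-probability polynomial bound on the number of plans that are optimal somewhere in a box of states. For linear systems, these plans and the dominated actions are computed in polynomially many operations. Both bounds are also polynomial in $d$ (Theorem 1).
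- For fixed $d$, a family of polynomial size that covers each threshold vector with high probability (Theorem 2). If side effects persist, a family of polynomial expected size covers all of them (Theorem 3).
- Lower bounds showing what fails when an assumption is removed (Proposition 1).

Sections 2 and 3 give the notation and the model. Section 4 describes the algorithm and analyzes it for a given threshold. Section 5 treats all thresholds together, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $x[i]$ for the $i$th coordinate of $x$, $\|x\|$ for the maximum norm, and $\mathrm{vol}$ for Lebesgue measure. For $R\ge1$, let $X_R=[-R,R]^c$, where $c\geq 1$. Running times count arithmetic operations and comparisons on real numbers.

We use the perturbation model of Beier & Vöcking (2004; 2006).

**Definition 1.** *Let $\phi\ge1$. A collection of real random variables is $\phi$-smooth if they are independent, take values in $[-1,1]$, and have densities bounded by $\phi$.*

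The densities may all differ. For example, an adversary may choose nominal values, to which independent uniform noise of width $1/\phi$ is added.

We need one fact from computational geometry. In fixed dimension $D$, an arrangement of $m$ hyperplanes has $O(m^D)$ faces of all dimensions, and a point in each face can be found in time polynomial in $m$ (Edelsbrunner et al., 1986).

## 3 Setup

The state space is $\mathbb R^c$, the action set $A$ is finite, and the threshold space is $\Delta=\mathbb R^d$. Taking action $a$ at state $s$ and time $t\in[T]$ gives the next state and the reward vector

$$g_t(s,a)=f_t^a(s)+b_t^a\in\mathbb R^c,\qquad r_t(s,a)=h_t^a(s)+u_t^a\in\mathbb R^{d+1}. \tag{1}$$

The first $d$ coordinates of $r_t$ are safety rewards, and the last is the goal reward. We call $b_t^a$ the *drift* and $\xi_t^a=(b_t^a,u_t^a)\in[-1,1]^{c+d+1}$ the *offsets* of the pair $(t,a)$. The functions $f_t^a,h_t^a$ are fixed and the offsets are random. The instance is *$\phi$-smooth* if the collection of all offset coordinates is. The offsets are drawn once and shown to the planner, so the transitions remain deterministic.

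**Assumption 1.** *We have $f_t^a(0)=0$ and $h_t^a(0)=0$, and each coordinate of $h_t^a$ is $1$-Lipschitz. There is $L\ge1$ such that, for all offsets, all action sequences and all $t\le t'\le T+1$, the map from the state at time $t$ to the state at time $t'$ is $L$-Lipschitz.*

Assumption 1 is in force throughout. The instance is *linear* if $f_t^a(s)=F_t^as$ and $h_t^a(s)[i]=s^\intercal\beta_t^a[i]$. This is the continuous model of Anonymous (n.d.) with a constant feature appended.

In the linear case, $L$ bounds the norms of products of consecutive matrices. We can take $L=c$ for orthogonal matrices and for the belief updates of an unobservable Markov decision process. For a fixed finite set of matrices, the largest norm of a product of length $T$ either grows exponentially or is $O(T^{c-1})$ (Bell, 2005). Our bounds are polynomial in $T$ throughout the second case.

A *plan from time $t$* is a sequence $\omega=(a_t,\dots,a_T)$. Started at $s_t=s$, it visits states $s_k$ and has *return*

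$$G(\omega,s)=\sum_{k=t}^T r_k(s_k,a_k)[d+1].$$

It is *safe* at $(s,\delta)$ if $r_k(s_k,a_k)[i]\ge\delta[i]$ for all $k\ge t$ and $i\in[d]$. The value $V_t(s,\delta)$ is the largest return of a safe plan, or $-\infty$ if there is none. A safe plan attaining it is *optimal*.

For $D\subseteq\mathbb R^c\times\Delta$, let $\Pi_t(D)$ be the set of all plans from time $t$ that are optimal at some point of $D$, including ties. Put

$$N(D)=\sum_{t=1}^T|\Pi_t(D)|.$$

An action is *dominated on $D$ at time $t$* if no plan in $\Pi_t(D)$ starts with it.

**Problem Statement** Bound $N(X_R\times C)$ and compute the corresponding plans, for sets of thresholds $C\subseteq\Delta$ that are as large as possible.

The bounds use three abbreviations:

$$n=T|A|(d+1),\qquad W=2LT(R+T),\qquad H=8LW. \tag{2}$$

Along any trajectory that starts in $X_R$, all states, rewards and partial sums of goal rewards have norm at most $W$ (Section A of the Appendix).

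## 4 Data Structure for Parameterized Value Functions: A Given Threshold

Sections 4.1 and 4.2 describe the representation and the algorithm, both of a standard kind. Section 4.3 contains the counting argument, and Section 4.4 derives the complexity bound.

**Example** Let the state be a drug concentration that must stay between a lower and an upper limit. Each action multiplies it by a factor in $[0,1]$ and adds a dose. Then $c=1$, $d=2$ and $L=1$. Each plan is safe on an interval of initial states, and these intervals can be very short. If all factors equal $1$ and only a final upper limit is imposed, the problem is knapsack, and the algorithm below is essentially that of Nemhauser & Ullmann.

### 4.1 Representation by Lists of Plans

In a linear instance, the return of a plan and its at most $Td$ safety rewards are affine functions of the initial state. We store a plan together with these functions. The list $\Pi_t(D)$ then represents $V_t$ on $D$: a query $(s,\delta)$ is answered by the safe plan in the list with the largest return. Prepending an action composes the stored functions with $g_t(\cdot,a)$ and adds the rewards of the new step.

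### 4.2 Computing Non-dominated Plans and Actions

We compute the lists on $X_1$. Larger boxes reduce to this one by rescaling. Backward induction needs domains that map into each other. Let $Y_1=X_1$, and let $Y_{t+1}$ be the union of $X_1$ and all closed unit lattice cubes that meet $g_t(Y_t,a)$ for some $a$.

The operation $\mathrm{Prune}(\Gamma,D)$ keeps each plan of $\Gamma$ that, at some point of $D$, is safe and has the largest return among the safe plans of $\Gamma$.

> **Algorithm 1** Value Iteration with Exact Pruning
>
> 1. **input:** a linear instance and a closed bounded box $C\subseteq\Delta$, possibly a point
> 2. compute $Y_1,\dots,Y_T$, and let $\Gamma_{T+1}$ contain only the empty plan
> 3. **for** $t=T,\dots,1$ **do** $\Gamma_t\leftarrow\mathrm{Prune}(A\times\Gamma_{t+1},\,Y_t\times C)$
> 4. **return:** $\mathrm{Prune}(\Gamma_t,\,X_1\times C)$ for each $t\in[T]$

**Lemma 1.** *In Algorithm 1, $\Gamma_t=\Pi_t(Y_t\times C)$ and $Y_t\subseteq X_{2LT}$. The output is $\Pi_t(X_1\times C)$ for every $t$, which determines the dominated actions. For fixed $c$ and $d$, the running time is polynomial in $T$, $|A|$, $L$ and $N(X_{2LT}\times C)$. If $C$ is a point, only $c$ needs to be fixed, and the time is also polynomial in $d$.*

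### 4.3 Counting the Optimal Plans in a Small Cell

This section does not use linearity. Fix $\delta_0\in\Delta$ and a radius $\eta>0$, and put $\gamma=2LT\eta$. The *margin* of a plan $\omega$ from time $k$, at state $s$ and target return $v$, is the minimum of the terms

$$G(\omega,s)-v\qquad\text{and}\qquad r_j(s_j,a_j)[i]-\delta_0[i]\quad(j\ge k,\ i\in[d]). \tag{3}$$

Let $M_k(s,v)$ be the largest margin of a plan from time $k$, with $M_{T+1}(s,v)=-v$. Let $Z_k(s,v,a)$ be the largest margin of such a plan that starts with $a$. Then

$$Z_k(s,v,a)=\min\Big\{\min_{i\in[d]}\big(r_k(s,a)[i]-\delta_0[i]\big),\ M_{k+1}\big(g_k(s,a),\,v-r_k(s,a)[d+1]\big)\Big\}. \tag{4}$$

So $Z_k(s,v,a)$ depends only on $\xi_k^a$ and on the offsets of times after $k$.

**Definition 2.** *An event $E_k$ is $\varepsilon$-clear at time $k$ if it is determined by the offsets of times after $k$ and, whenever these are fixed so that $E_k$ holds,*

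$$\Pr_{\xi_k^a}\big[\,|Z_k(s,v,a)|\le\gamma\,\big]\le\varepsilon\qquad\text{for all }a\in A,\ \|s\|\le W,\ |v|\le2W.$$

A *cell* consists of a time $t$ and a center $(s_0,\delta_0,v_0)$ with $s_0\in X_R$ and $|v_0|\le W$. A plan $\omega$ from time $t$ *occupies* the cell if it is optimal at some $(s,\delta)$ such that $(s,\delta,G(\omega,s))$ is within distance $\eta$ of the center.

**Lemma 2.** *Suppose that the vectors $\xi_t^a$ are independent and that $E_k$ is $\varepsilon$-clear at time $k$ for each $k\in[T]$. Let $E=\bigcap_kE_k$, and let $K$ be the number of plans occupying a fixed cell. Then for every integer $q\ge1$,*

$$\mathbb E\big[K^q\,\mathbf 1_E\big]\le\big(1+2^{q-1}\varepsilon\big)^{T|A|}.$$

The proof, in Section B, avoids a union bound over the $|A|^T$ plans. Follow an occupying plan, and record each time and action at which another plan with margin at least $-\gamma$ branches off. Once the recorded pairs are deleted, our plan is the only such plan left. It is therefore identified without looking at their offsets. On the other hand, no branch can have margin above $\gamma$ from the branching time on, since it would beat our plan. Each recorded pair thus requires an event of probability at most $\varepsilon$.

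To find clear events, consider the borderline sets

$$B_k=\big\{(y,v)\in[-H/2,H/2]^{c+1}:\ |M_k(y,v)|\le\gamma\big\}.$$

**Lemma 3.** *Let the instance be $\phi$-smooth and let $k\in[T]$.*

*(i) For all values of the offsets after time $k$, and all $a\in A$, $\|s\|\le W$ and $|v|\le2W$,*

$$\Pr_{\xi_k^a}\big[\,|Z_k(s,v,a)|\le\gamma\,\big]\le2d\phi\gamma+\phi^{c+1}\,\mathrm{vol}(B_{k+1}).$$

*(ii) $\mathbb E[\mathrm{vol}(B_{k+1})]\le3n\phi\gamma H^{c+1}$.*

Part (ii) is in the spirit of the gap estimates of Beier & Vöcking (2006). It says nothing about the shape of $B_{k+1}$, and Lemma 2 needs no such information.

### 4.4 Complexity Analysis for a Given Threshold

**Theorem 1.** *Let the instance be $\phi$-smooth and satisfy Assumption 1. Fix $R\ge1$, $\rho\in(0,1)$ and $\delta_0\in\Delta$, and put*

$$\eta=\frac{\rho}{n^3(\phi H)^{c+2}},\qquad C=\{\delta:\|\delta-\delta_0\|\le\eta\}. \tag{5}$$

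*With probability at least $1-\rho$,*

$$N(X_R\times C)\le\eta^{-(c+2)}.$$

*In particular, for linear instances of fixed dimension $c$, Algorithm 1 on input $\{\delta_0\}$ finishes in time polynomial in $T$, $|A|$, $d$, $L$, $\phi$ and $1/\rho$ with probability at least $1-\rho$.*

This is polynomial smoothed complexity in the sense of Beier & Vöcking (2006). The algorithm is always correct, and the probability concerns only its running time.

## 5 Value Functions for All Thresholds

### 5.1 Covering Most Users

Theorem 1 handles a whole cube of thresholds. For fixed $d$, polynomially many such cubes cover the relevant part of $\Delta$.

**Theorem 2.** *Under the hypotheses of Theorem 1, and with $\eta$ as in (5), there is a set $\Delta'\subseteq\Delta$, depending on the offsets, such that $\Pr[\delta\in\Delta']\ge1-\rho$ for every $\delta\in\Delta$, and always*

$$N(X_R\times\Delta')\le\eta^{-(c+2d+2)}.$$

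*For linear instances with fixed $c$ and $d$, and given $L$, $\phi$ and $\rho$, one can compute a set $\Delta'$ with the same probability guarantee, together with all lists $\Pi_t(X_1\times\Delta')$. The worst-case time is polynomial in $T$, $|A|$, $L$, $\phi$ and $1/\rho$.*

Thus, for any distribution of users that is independent of the perturbation, the expected fraction of users who are not covered is at most $\rho$. A covered user gets an exactly optimal plan at every state of the box that has a safe plan.

### 5.2 Covering Every User

No thresholds need to be excluded if an initial reserve of safety is never forgotten.

**Definition 3.** *Let $\mu\in(0,1]$. An instance is $\mu$-persistent if for each $t$ there is a vector $e_t$ with $\|e_t\|\le1$ and the following property. For all offsets, states $s$, plans from time $t$ and $\theta\ge0$, replacing $s$ by $s+\theta e_t$ raises every safety reward of the plan by at least $\mu\theta$.*

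For example, suppose that each $F_t^a$ is nonnegative with row sums at least $1$, and that each safety vector $\beta_t^a[i]$ is nonnegative with sum at least $\mu$. Then $e_t=(1,\dots,1)$ works. This includes reserves that are used up by cumulative doses.

**Theorem 3.** *Let Assumption 1 hold, and suppose that either*

*(a) the instance is $\phi$-smooth and $\mu$-persistent; or*

*(b) $d=0$, the drifts are fixed, and the goal offsets are $\phi$-smooth, in which case put $\mu=1$.*

*For an integer $q\ge1$, let $\eta=\mu/\big(2^qn(2\phi H)^{c+2}\big)$. Then*

$$\mathbb E\big[N(X_R\times\Delta)^q\big]^{1/q}\le T\,(H/\eta)^{c+d+1}.$$

*For linear instances with fixed $c$ and $d$, all lists $\Pi_t(X_1\times\Delta)$ can be computed in expected time polynomial in $T$, $|A|$, $L$, $\phi$ and $1/\mu$.*

Case (b) includes exact value iteration for unobservable Markov decision processes with a fixed number of states and perturbed time-dependent action rewards.

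### 5.3 Necessity of the Assumptions

A set of plans from time $1$ *covers* $\delta$ if it contains an optimal plan for every $s\in X_1$ that has a safe plan.

**Proposition 1.** *For each row below there are linear instances with two actions for which, almost surely, every covering set has at least the stated size. Unless the row says otherwise, the instance is $50T^2$-smooth, $L=1$, and only $\delta=0$ must be covered.*

| | Modification | $(c,d)$ | Plans needed |
|---|---|---|---|
| (a) | All thresholds must be covered, or the safety offsets are not perturbed | $(1,2)$ | $2^{T-1}$ |
| (b) | The drifts are not perturbed | $(2,2)$ | $2^{T-1}$ |
| (c) | The goal offsets are not perturbed | $(1,1)$ | $2^{T-1}$ |
| (d) | Each action gets the same perturbation at all times, and $T=2m+1$ | $(2,3)$ | $\binom{2m}{m}$ |
| (e) | $F_t^a=\lambda$, for any $\lambda\in(1,6/5]$ | $(1,2)$ | $0.8\,\lambda^{T-1}$ |
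| (f) | The dimension is arbitrary, and $T=cm$ | $(c,1)$ | $(m+1)^c$ |

By (a), the exceptional thresholds in Theorem 2 cannot be avoided in general. By (b), it is not enough to perturb the rewards. By (e) and (f), the bound must grow with $L$, and its exponent must grow with $c$.

## 6 Conclusion and Future Work

For deterministic systems of fixed dimension whose trajectories separate at most polynomially, exponential size of the value function at a given threshold is unlikely to survive independent perturbations. In the linear case, removing dominated plans is then enough to make exact value iteration polynomial with high probability.

Our bounds are too large to predict practical running times. The exponent in Theorem 1 is $O(c^2)$, while Proposition 1 forces only $\Omega(c)$. We also do not cover fully time-invariant systems that are perturbed only once. Row (d) does not settle that case, because its nominal data depend on time. Stochastic transitions and continuous actions are further open directions.

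## References

Anonymous. Multi-objective value iteration with parameterized threshold-based safety constraints. Manuscript under double-blind review, n.d.

R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69(3):306–329, 2004.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

J. P. Bell. A gap result for the norms of semigroups of matrices. *Linear Algebra and its Applications*, 402:101–110, 2005.

F. Borrelli, M. Baotić, A. Bemporad, and M. Morari. Dynamic programming for constrained optimal control of discrete-time linear hybrid systems. *Automatica*, 41(10):1709–1721, 2005.

T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1), 2015.

M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. In *STOC*, 2023.

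F. Cordiano, K. He, and B. De Schutter. On the value function of infinite-horizon optimal control of piecewise affine systems. arXiv:2608.19530, 2026.

H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15(2):341–363, 1986.

B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Transactions on Automatic Control*, 51(8):1249–1260, 2006.

D. J. Lizotte, M. Bowling, and S. A. Murphy. Linear fitted-Q iteration with multiple reward functions. *Journal of Machine Learning Research*, 13:3253–3295, 2012.

B. Loff and M. Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.

A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 41(5):1266–1284, 2012.

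G. L. Nemhauser and Z. Ullmann. Discrete dynamic programming and capital allocation. *Management Science*, 15(9):494–505, 1969.

H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *FOCS*, 2009.

R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

Z. Wu and Q. He. Optimal switching sequence for switched linear systems. *SIAM Journal on Control and Optimization*, 58(2), 2020.

## A Basic Facts about Trajectories and Proof of Lemma 1

**Bounds on trajectories.** Fix a sequence of actions and a time $t'$. Let $\Phi_k$ map the state at time $k$ to the state at time $t'$. Since $f_k^{a_k}(0)=0$, we have $\Phi_k(0)=\Phi_{k+1}(b_k^{a_k})$, and so $\|\Phi_k(0)-\Phi_{k+1}(0)\|\le L$. Also $\Phi_{t'}(0)=0$. Hence $\|\Phi_t(s)\|\le L(R+T)$ for $s\in X_R$. Each reward along the trajectory has norm at most $L(R+T)+1\le2L(R+T)$, so each partial sum has norm at most $W$.

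**Clipping thresholds.** It follows that no plan is safe on $X_R$ if some $\delta[i]>W$. Otherwise, raising every coordinate below $-W$ to $-W$ does not change which plans are safe on $X_R$. We call the resulting point of $[-W,W]^d$ the *clipping* of $\delta$.

*Proof of Lemma 1.* Every point of $Y_t$ is reached from a point of $X_1$ by at most $T-1$ consecutive steps of the form $s\mapsto F_k^as+z$ with $\|z\|\le2$. Its norm is therefore at most $L+2L(T-1)\le2LT$. So $Y_t$ consists of at most $(4LT)^c$ cubes. Testing whether a cube meets the image of another is a linear program of constant size.

Suppose that $(a,\omega')$ is optimal at $(s,\delta)\in Y_t\times C$. Then $\omega'$ is optimal at $(g_t(s,a),\delta)$, since a better safe continuation would improve the plan. For $t<T$ this point lies in $Y_{t+1}\times C$. By backward induction, $A\times\Gamma_{t+1}$ contains every plan that is optimal somewhere on $Y_t\times C$. Pruning it gives exactly $\Pi_t(Y_t\times C)$. Since $X_1\subseteq Y_t$, the last line returns $\Pi_t(X_1\times C)$.

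To implement Prune on a list $\Gamma$, take the following hyperplanes in $(s,\delta)$-space, omitting degenerate equations:

- those on which an $i$th safety reward of a plan equals $\delta[i]$;
- those on which two plans have equal returns;
- those supporting the facets of $C$ and of the cubes of $Y_t$.

There are $O(|\Gamma|Td+|\Gamma|^2+cLT+d)$ of them. On each face of the arrangement, membership in the domain, the set of safe plans and the order of the returns are constant. It is enough to examine one point per face, which takes polynomial time for fixed $c+d$. If $C$ is a point, we substitute it and work in $\mathbb R^c$. Finally, each list given to Prune has at most $|A|\,(1+N(X_{2LT}\times C))$ elements. $\square$

## B Proof of Lemma 2

Let the cell have time $t$ and center $(s_0,\delta_0,v_0)$. Call a plan from time $t$ a *candidate* if its margin at $(s_0,v_0)$ is at least $-\gamma$. Whether $\omega=(a_t,\dots,a_T)$ is a candidate depends only on the offsets of its own pairs $(k,a_k)$.

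Moving $(s,\delta,v)$ by at most $\eta$ changes each term in (3) by at most $(LT+1)\eta\le\gamma$. If $\omega$ occupies the cell, all its terms are nonnegative at a point $(s,\delta,G(\omega,s))$ within $\eta$ of the center. So every occupying plan is a candidate.

For a plan $\omega$, let $s_k^\omega$ be its states when started at $s_0$. Let $v_k^\omega$ be $v_0$ minus the goal rewards it collects before time $k$. Then $\|s_k^\omega\|\le W$ and $|v_k^\omega|\le2W$. An *exit* of $\omega$ is a pair $(k,a)$ with $a\ne a_k$ such that some candidate agrees with $\omega$ before time $k$ and takes $a$ at time $k$. Let $J(\omega)$ be the set of exits.

**Step 1: every exit of an occupying plan is borderline.** We claim that if $\omega$ occupies the cell and $(k,a)\in J(\omega)$, then

$$|Z_k(s_k^\omega,v_k^\omega,a)|\le\gamma. \tag{6}$$

The candidate that defines the exit has a suffix from time $k$ whose margin at $(s_k^\omega,v_k^\omega)$ is at least $-\gamma$. This gives the lower bound.

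For the upper bound, suppose that some plan from time $k$ starts with $a$ and has margin greater than $\gamma$ at $(s_k^\omega,v_k^\omega)$. Let $\omega'$ follow $\omega$ before time $k$ and this plan afterwards. Let $(s,\delta)$ be a point showing that $\omega$ occupies the cell. At that point, $\omega'$ meets the constraints before time $k$ because $\omega$ does. Its later safety terms and its return term exceed $\gamma$ at the center, so they are positive at $(s,\delta,G(\omega,s))$. Thus $\omega'$ is safe at $(s,\delta)$ and has a larger return than $\omega$, a contradiction.

**Step 2: the exits identify the plan.** Fix $J\subseteq\{t,\dots,T\}\times A$. A plan *avoids* $J$ if none of its pairs lies in $J$. For a plan $\omega$ that avoids $J$, let $U(\omega,J)$ be the event that $\omega$ is the only candidate that avoids $J$. This event depends only on the offsets of pairs outside $J$. For fixed $J$ these events are disjoint, so

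$$\sum_{\omega\text{ avoiding }J}\Pr[U(\omega,J)]\le1. \tag{7}$$

Suppose that $\omega$ occupies the cell and $J(\omega)=J$. Then $\omega$ is a candidate and avoids $J$. Any other candidate first differs from $\omega$ at an exit, so it does not avoid $J$. Hence $U(\omega,J)$ holds.

**Step 3: each exit costs a factor $\varepsilon$.** Fix $J$ and a plan $\omega$ that avoids it. For $(k,a)\in J$, let $I_{k,a}$ be the indicator that both $E_k$ and (6) hold. By Steps 1 and 2,

$$\Pr\big[E,\ \omega\text{ occupies the cell},\ J(\omega)=J\big]\le\mathbb E\Big[\mathbf 1_{U(\omega,J)}\prod_{(k,a)\in J}I_{k,a}\Big]. \tag{8}$$

Condition on all offsets outside $J$. This fixes the event $U(\omega,J)$ and all $s_k^\omega$ and $v_k^\omega$. By (4), the factor $I_{k,a}$ now depends only on $\xi_k^a$ and on offsets of times after $k$.

Take a pair $(k,a)\in J$ with the smallest time. Its vector $\xi_k^a$ occurs in no other factor. Integrating over $\xi_k^a$, with everything else fixed, bounds $I_{k,a}$ by $\varepsilon$, by Definition 2. Remove this pair and repeat. The right side of (8) is therefore at most $\varepsilon^{|J|}\Pr[U(\omega,J)]$.

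Multiply by $z^{|J|}$ for any $z\ge1$, sum over $\omega$ using (7), and then sum over $J$. This gives

$$\mathbb E\Big[\mathbf 1_E\sum_{\omega\text{ occupying}}z^{|J(\omega)|}\Big]\le\sum_J(z\varepsilon)^{|J|}\le(1+z\varepsilon)^{T|A|}. \tag{9}$$

Taking $z=1$ proves the lemma for $q=1$.

**Step 4: higher moments.** Fix offsets for which $K\ge1$. Choose a candidate one action at a time, each time uniformly among the actions that still lead to a candidate. If an occupying plan $\omega$ has $j_k$ exits at time $k$, it is chosen with probability $\prod_k(1+j_k)^{-1}\ge2^{-|J(\omega)|}$. So the $K$ numbers $2^{-|J(\omega)|}$ have average at most $1/K$. The function $x\mapsto x^{1-q}$ is convex and nonincreasing on $x>0$, and hence

$$\sum_{\omega\text{ occupying}}2^{(q-1)|J(\omega)|}\ge K\cdot K^{q-1}.$$

Now apply (9) with $z=2^{q-1}$. $\square$

## C Proofs of Lemma 3 and the Theorems

*Proof of Lemma 3.* (i) If $|Z_k(s,v,a)|\le\gamma$, one of the $d+1$ terms in (4) lies in $[-\gamma,\gamma]$. Each safety term has density at most $\phi$, so these terms contribute probability at most $2d\phi\gamma$.

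The point $\big(g_k(s,a),\,v-r_k(s,a)[d+1]\big)$ has density at most $\phi^{c+1}$. Its state part has norm at most $LW+1$, and its last coordinate has absolute value at most $3W+1$. Both bounds are at most $H/2$. So the last term of (4) lies in $[-\gamma,\gamma]$ only if this point lies in $B_{k+1}$, which is fixed by the later offsets.

(ii) We have $\mathrm{vol}(B_{T+1})\le2\gamma H^c$, which settles $k=T$. Otherwise, by Fubini's theorem, it suffices to show that $\Pr[|M_{k+1}(y,v)|\le\gamma]\le3n\phi\gamma$ for each fixed $(y,v)$.

Condition on the drifts, and write this margin as a function $M(u)$ of the $n$ reward offsets, extended to all of $\mathbb R^n$ by (1) and (3). It is nondecreasing in every coordinate. Also $M(u+\theta\mathbf 1)\ge M(u)+\theta$ for $\theta\ge0$, where $\mathbf 1$ is the all-ones vector. Hence $|M(u)|\le\gamma$ implies

$$M(u-2\gamma\mathbf 1)<0\le M(u+\gamma\mathbf 1).$$

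Pass from $u-2\gamma\mathbf 1$ to $u+\gamma\mathbf 1$ by raising the coordinates one at a time, in a fixed order. At some step $j$, the function changes from negative to nonnegative. Given all coordinates other than $u[j]$, monotonicity shows that this happens at step $j$ only if $u[j]$ lies in a certain interval of length at most $3\gamma$. That has probability at most $3\phi\gamma$. A union bound over the $n$ steps finishes the proof. $\square$

Below we use $\gamma=2LT\eta\le H\eta/16$ and $2W\le H/4$, which follow from (2). For $\eta\le1$, each of $[-R,R]$ and $[-W,W]$ is covered by at most $2W/\eta$ intervals of radius $\eta$ centered in it.

*Proof of Theorem 1.* Put $\varepsilon=1/(T|A|)$, and let $E_k$ be the event

$$\phi^{c+1}\,\mathrm{vol}(B_{k+1})\le\varepsilon/2.$$

By (5), $2d\phi\gamma\le d/n^3\cdot\tfrac18\le\varepsilon/2$. Lemma 3(i) then shows that $E_k$ is $\varepsilon$-clear. By Lemma 3(ii) and Markov's inequality, $E=\bigcap_kE_k$ fails with probability at most

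$$T\cdot\frac{6n\phi\gamma(\phi H)^{c+1}}{\varepsilon}\le\frac{6}{16}\,n^3(\phi H)^{c+2}\eta\le\frac\rho2.$$

Cover $X_R\times[-W,W]$ by at most $(H/(4\eta))^{c+1}$ cubes of radius $\eta$ centered in it. Together with $\delta_0$ and a time $t$, each cube defines a cell. Every plan in $\Pi_t(X_R\times C)$ occupies one of these cells. The event $E$ is the same for all of them, and $(1+\varepsilon)^{T|A|}\le e$. Lemma 2 with $q=1$ gives

$$\mathbb E\big[N(X_R\times C)\,\mathbf 1_E\big]\le eT\,\big(H/(4\eta)\big)^{c+1}.$$

Apply Markov's inequality with failure probability $\rho/2$. With probability at least $1-\rho$, the event $E$ holds and

$$N(X_R\times C)\le\frac{2e}{4^{c+1}}\cdot\frac{TH^{c+1}}{\rho}\cdot\eta^{-(c+1)}\le\eta^{-(c+2)}.$$

The running time follows from Lemma 1 by taking $R=2LT$. $\square$

*Proof of Theorem 2.* Cover $[-W,W]^d$ by at most $(2W/\eta)^d\le\eta^{-2d}$ fixed cubes of radius $\eta$, and intersect each with $[-W,W]^d$. Call one of the resulting boxes $C$ *successful* if $N(X_R\times C)\le\eta^{-(c+2)}$. By Theorem 1, each box is successful with probability at least $1-\rho$.

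Let $\Delta'$ consist of the thresholds that have a coordinate above $W$, together with those whose clipping lies in a successful box. The probability bound and the size bound follow.

For the algorithm, take $R=2LT$ and run Algorithm 1 on each box. Abandon a box as soon as the lists $\Gamma_t$ computed for it have total size above $\eta^{-(c+2)}$. Every call to Prune then has input of polynomial size. Since $Y_t\subseteq X_R$, no successful box is abandoned. Define $\Delta'$ as above from the boxes that are not abandoned, and take the unions of their output lists. $\square$

*Proof of Theorem 3.* Fix any $\delta_0$. In case (a), let $k\le T$ and replace $(y,v)$ by $(y+\theta e_k,\,v-2LT\theta)$ with $\theta\ge0$. Every safety term in (3) rises by at least $\mu\theta$. The return falls by at most $LT\theta$, so the return term rises by at least $LT\theta\ge\mu\theta$. Hence $M_k$ rises by at least $\mu\theta$.

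Use the coordinates $(y,v)=(z+\theta e_k,\,-2LT\theta)$, whose Jacobian has absolute value $2LT$. On $B_k$ we have $\|z\|\le H$. For each $z$, the values of $\theta$ that give a point of $B_k$ lie in an interval of length at most $2\gamma/\mu$. Therefore, for all offsets,

$$\mathrm{vol}(B_k)\le(2H)^c\cdot4LT\gamma/\mu\le(2H)^{c+1}\gamma/\mu.$$

The last bound also holds for $B_{T+1}$. By Lemma 3(i), for all $a,s,v$ as in Definition 2,

$$\Pr_{\xi_k^a}\big[\,|Z_k(s,v,a)|\le\gamma\,\big]\le(d+1)(2\phi H)^{c+1}\gamma/\mu\le\frac{2^{-q}}{T|A|}. \tag{10}$$

In case (b), $Z_k(s,v,a)$ is the goal offset of $(k,a)$ plus a quantity fixed by the later offsets. The probability is then at most $2\phi\gamma$, so (10) holds again.

In both cases the sure event is $2^{-q}/(T|A|)$-clear at every time, for every $\delta_0$. Lemma 2 gives $\mathbb E[K^q]\le e$ for every cell. At most $T\,(H/(4\eta))^{c+d+1}$ cells cover all times and all of $X_R\times[-W,W]^d\times[-W,W]$. By clipping, every plan counted in $N(X_R\times\Delta)$ occupies one of them. Minkowski's inequality gives the moment bound.

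For the running time, take $R=2LT$ and run Algorithm 1 with $C=[-W,W]^d$. By Lemma 1, its time is at most a polynomial in $T$, $|A|$ and $L$ times $(1+N(X_R\times\Delta))^q$, for some $q$ depending only on $c$ and $d$. Taking expectations completes the proof. $\square$

## D Proof of Proposition 1

Let $A=\{0,1\}$ and $\sigma=1/(100T^2)$. A perturbed offset is uniform within $\sigma$ of its nominal value, so its density is $50T^2$. Unless stated otherwise, $F_t^a$ is the identity, the nominal drifts are $0$, and the goal rewards are state-independent with nominal value $0$. Unspecified safety rewards are state-independent with nominal value $1/2$, so they pass all thresholds used below.

In (a)–(d), action $1$ at time $T$ has a state-independent safety reward of nominal value $-1/2$ and is unsafe. This leaves $2^{T-1}$ plans. For these, $s_T=s+z_\omega$ with $z_\omega=\sum_{t<T}b_t^{a_t}$. We specify the rewards of action $0$ at time $T$ and write $u$ for their offsets, whose nominal value is $0$ unless stated otherwise. All initial states used below lie in $X_1$.

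(a) The safety rewards are $s_T+u[1]$ and $-s_T+u[2]$. At $\delta=(u[1],u[2])$, a plan is safe exactly when $s_T=0$. The numbers $z_\omega$ are almost surely distinct, so $\omega$ is the only safe plan at $s=-z_\omega$. If the safety offsets are not perturbed, this threshold is $\delta=0$.

(b) Let $b_t^a=a\,2^{-t-1}(1,-1)$, and let the safety rewards be $s_T[i]+u[i]$ for $i=1,2$. At $s=-(u[1],u[2])-z_\omega$, a plan $\omega'$ is safe exactly when both coordinates of $z_{\omega'}-z_\omega$ are nonnegative. They sum to zero, so both vanish. By uniqueness of finite binary expansions, $\omega'=\omega$.

(c) The safety reward is $-s_T+u[1]$, the last goal reward is $s_T$, and all goal offsets are $0$. At $s=u[1]-z_\omega$, the plan $\omega$ attains the largest permitted value of $s_T$. Almost surely every other plan ends elsewhere, so it is unsafe or worse.

(d) For $t\le2m$, let the nominal drift be $(a\,2^{-t-1},\,a-\tfrac12)$. The safety rewards are $-s_T[1]+u[1]$, $s_T[2]+u[2]$ and $-s_T[2]+u[3]$, where $u[2]$ and $u[3]$ have nominal value $1/2$. The last goal reward is $s_T[1]+u[4]$. From $s[2]=0$, the last two constraints hold exactly for the plans that take action $1$ at $m$ steps. These plans collect the same total perturbation, in both drift and return, and have distinct values of $z_\omega[1]$. As in (c), each is the unique optimal plan at $s=(u[1]-z_\omega[1],\,0)$.

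(e) At every time, let the nominal drifts of the two actions be $\pm1/2$. Let the two safety rewards be $\pm s$ plus offsets of nominal value $0.9$. All states in $[-0.8,0.8]$ pass, and all passing states lie in $[-1,1]$. Choosing the drift opposite in sign to the state keeps the state in $[-0.8,0.8]$, so every point of this interval has a safe plan. A single plan is safe only on an interval of length at most $2\lambda^{1-T}$. At least $0.8\,\lambda^{T-1}$ plans are therefore needed.

(f) Assign one time step to each $(i,j)\in[c]\times[m]$. At that step, action $1$ has nominal goal reward $1/2$ and nominal safety reward $s[i]-j/(2m)$. For $k\in\{0,\dots,m\}^c$, start at the state with $s[i]=(k[i]+\tfrac12)/(2m)$. Every nominal safety reward is then at least $1/(4m)$ away from $0$, while the perturbations change it by at most $T\sigma<1/(4m)$. So the unique optimal plan takes action $1$ exactly at the steps with $j\le k[i]$. These $(m+1)^c$ plans are distinct. $\square$
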